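\documentclass[11pt,a4paper]{article}

\title{\bf A note on Gaussian correlation for arbitrary convex sets:
comparison with half-spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\HH{\mathcal{H}}
\def\d{\textup{d}}
\def\dist{\textup{dist}}
\def\Var{\textup{Var}}
\def\<{\langle}
\def\>{\rangle}
\def\fin{\hfill$\square$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\maketitle

\begin{abstract}
We show that, up to a universal constant, Gaussian correlation of convex
sets can be bounded from below by testing on half-spaces. If
$A,B\subset\R^d$ are convex and $0<\gamma_d(A)<1$, then
$\gamma_d(B\,|\,A)\geq c\,\inf_H\gamma_d(B\,|\,H)$, where $H$ runs over the
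half-spaces that contain the barycenter of $A$ and have measure at least
$\gamma_d(A)$. Neither set is assumed to be symmetric or centered. When $B$
is a centered ball and $d\geq2$, we obtain the exact minimum of
$\mu(A\cap B)$, given $\mu(A)$ and the signed distance from the origin to
$\partial A$, for every rotationally invariant probability measure $\mu$
without an atom at the origin. The latter result sharpens a theorem of Lim
and Luo.
\end{abstract}

\section{Introduction}

Write $\gamma_d$ for the standard Gaussian measure on $\R^d$. Two convex
sets $A,B\subset\R^d$ satisfy the Gaussian correlation inequality if
\begin{equation}\label{gci}
\gamma_d(A\cap B)\geq\gamma_d(A)\gamma_d(B).
\end{equation}
For symmetric sets, this was established by Pitt \cite{Pitt} in the plane, by
Harg\'e \cite{Harge} when one set is an ellipsoid, and by Royen \cite{Royen}
in general; another proof is due to Milman \cite{Milman}. Without symmetry,
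the position of the sets matters. Szarek and Werner \cite{SW} treated a
convex set and a slab with matching barycenters. Lim and Luo \cite{LL},
extending a result of Cordero-Erausquin \cite{Cordero}, proved \eqref{gci}
when $0\in A$ and $B$ is a centered ball, and their theorem covers every
probability measure with a positive continuous radial density. Nakamura and
Tsuji \cite{NT} proved \eqref{gci} for all convex sets with a common Gaussian
barycenter. For centered sets, this has been strengthened by Milman, Nakamura
and Tsuji \cite{MNT} and given an entropic form by Courtade \cite{Courtade}.
Fogarty \cite{Fogarty} showed that Anderson's comparison of centered Gaussian
measures remains valid for nonsymmetric convex sets of measure at least
$1/2$. For other radial measures, see \cite{ENT,FMP}.

The purpose of this note is to extend the result of \cite{LL} in two ways.
The first is to let $B$ be any convex set. The hypothesis $0\in A$ then does
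not imply \eqref{gci}, even with a constant factor. Indeed, in
$\R\times\R^N$ the measure of the cone $\{x_1\geq2|y|/\sqrt N\}$ has a
positive limit as $N\to\infty$, while that of its intersection with the slab
$\{|x_1|\leq1\}$ tends to $0$. The cone behaves like the half-space
$\{x_1\geq2\}$. Our main result says that half-spaces are the only
obstruction. Let $m_A=\gamma_d(A)^{-1}\int_Ax\,\d\gamma_d$ be the barycenter
of $A$, and put
$$\HH(A)=\{H\subset\R^d:\ H\mbox{ is a closed half-space},\ m_A\in H,\
\gamma_d(H)\geq\gamma_d(A)\}.$$

\begin{theorem}\label{thm1}
There is a universal constant $c>0$ such that, for every $d\geq1$ and all
convex sets $A,B\subset\R^d$ with $0<\gamma_d(A)<1$,
\begin{equation}\label{main}
\gamma_d(A\cap B)\geq c\,\gamma_d(A)\inf_{H\in\HH(A)}
\frac{\gamma_d(H\cap B)}{\gamma_d(H)}.
\end{equation}
\end{theorem}

The right-hand side involves only the measure and barycenter of $A$, and the
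one-dimensional marginals of $\gamma_d$ restricted to $B$. The closest
earlier work is \cite{NT,Courtade}, and the entropy inequality of
\cite{Courtade} is our main tool. A direct application of it gives
$\gamma_d(A\cap B)\geq\gamma_d(A)e^{|m_A|^2/2}\inf_{H\ni m_A}\gamma_d(H\cap B)$.
That bound vanishes whenever $m_A\notin B$, for instance for a half-space
through the origin and a thin parallel centered slab, and for $B=\R^d$ it
loses a factor of order $1+|m_A|$. Theorem \ref{thm1} discards all
half-spaces of measure less than $\gamma_d(A)$, and its constant does not
depend on $A$. In Section 2 we prove it with any log-concave function in
place of ${\bf 1}_B$. We do not determine the best value of $c$.

The second extension keeps the ball and the general radial measure of
\cite{LL}, and gives an exact answer. Some restriction on $B$ is necessary
here: for the uniform measure on the unit circle, the slabs
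$\{|x_i|\leq1/\sqrt2\}$, $i=1,2$, have measure $1/2$ and a null intersection.
Fix a unit vector $e$, write $\angle$ for the angle between vectors, and
define
$$K(r,\omega)=\begin{cases}
\{x:\<x,n\>\leq r\mbox{ if }|n|=1,\ \angle(n,e)\geq\frac\pi2+\omega\},
& r\geq0,\ |\omega|\leq\frac\pi2,\\[2pt]
\{|r|e+sv:\ s\geq0,\ |v|=1,\ \angle(v,e)\leq\omega\},
& r<0,\ 0\leq\omega\leq\frac\pi2.
\end{cases}$$
For $r\geq0$, these sets grow with $\omega$ from the centered ball of radius
$r$ to a tangent half-space. For $r<0$, they are circular cones. Put
$r(A)=\dist(0,\partial A)$ if $0\in A$, and $r(A)=-\dist(0,A)$ otherwise.

\begin{theorem}\label{thm2}
Let $d\geq2$, and let $\mu$ be a rotationally invariant probability measure
on $\R^d$ with $\mu(\{0\})=0$. Let $A\neq\R^d$ be a nonempty closed convex
set and $B$ a ball centered at the origin.
\begin{itemize}
\item[\rm(i)] There is $\omega$ such that $A^*=K(r(A),\omega)$ has the same
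measure as $A$, and
$$\mu(A\cap B)\geq\mu(A^*\cap B).$$
If $0\in A$, then moreover $\mu(A^*\cap B)\geq\mu(A)\mu(B)$.
\item[\rm(ii)] If $H$ is a half-space with $\mu(H)=\mu(A)$, then
$\mu(A\cap B)\geq\mu(H\cap B)$.
\end{itemize}
\end{theorem}

Part (i) contains \cite[Theorem 1.1]{LL}. Since $r(A^*)=r(A)$, its first
bound is the best possible in terms of $\mu(A)$ and $r(A)$. The proof is
given in Section 3. When $0\in A$, it adapts the argument of Landau and Shepp
\cite{LS}, who used spherical isoperimetry to compare a convex set with a
half-space on concentric spheres. The case $\mu(A)\geq1/2$ of (ii) is
essentially theirs. Sets that miss the origin require a different argument.

Section 4 contains some consequences of Theorem \ref{thm1}. In particular,
for the Gaussian measure, Theorem \ref{thm2}(ii) holds up to a universal
constant for every convex set $B$.

\section{Proof of Theorem \ref{thm1}}

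Throughout, $c$ and $C$ denote positive universal constants that may change
from line to line. We write $\varphi$ and $\Phi$ for the standard normal
density and distribution function, $s_+=\max\{s,0\}$, and
$D(\cdot\|\cdot)$ for relative entropy. For a finite measure $\nu$ on $\R^d$,
set
$$L(\nu)=\inf_{b\in\R^d}\int e^{\<b,x\>}\,\d\nu(x).$$
Modifying them on null sets, we take convex sets to be closed and log-concave
functions to be upper semicontinuous. We use Pr\'ekopa's theorem, that
marginals of log-concave functions are log-concave, and the following
standard facts. For (F1) and (F2), see \cite[Section 5]{LV}.

\begin{itemize}
\item[(F1)] (Gr\"unbaum's inequality.) A log-concave probability density
gives mass at least $1/{\rm e}$ to every half-space containing its
barycenter.
\item[(F2)] For $k=1,2$, a log-concave probability density on $\R^k$ with
mean zero and identity covariance is at most $C$ everywhere and at least $c$
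on $\{|y|\leq c\}$. Hence a real random variable $S$ with a log-concave
density satisfies $\E|S-a|\geq c\sqrt{\Var\,S}$ for all $a\in\R$.
\item[(F3)] Let $\nu=g\gamma_d$ be a probability measure with $g$
log-concave, and let $|n|=1$. Then $\Var_\nu\<x,n\>\leq1$ by \cite{BrL}. By
\cite{BaL}, the density $f_n$ of $\<x,n\>$ satisfies
$f_n(t)\geq I(\nu\{\<x,n\>\geq t\})$ in the interior of its support, where
$I=\varphi\circ\Phi^{-1}$ is concave and $I(0)=0$.
\item[(F4)] For $s\geq0$, we have
$c\,\varphi(s)\leq(1+s)\Phi(-s)\leq C\varphi(s)$.
\end{itemize}

We also need the following case of \cite[Theorem 1]{Courtade}. {\it Let
$\Gamma$ be a nondegenerate centered Gaussian measure and $\rho_1,\rho_2$
centered probability measures on $\R^d$. There is a centered probability
measure $\chi$ such that
\begin{equation}\label{court}
D(\chi\|\Gamma)\leq D(\rho_1\|\Gamma)+D(\rho_2\|\Gamma),\qquad
\int F\,\d\chi\leq\int F\,\d\rho_i\quad(i=1,2)
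\end{equation}
for every proper lower semicontinuous convex $F:\R^d\to(-\infty,\infty]$.}

Part (i) of the next lemma follows the proof of
\cite[Corollary 2]{Courtade}. Part (ii) uses the concavity argument behind
Gr\"unbaum's inequality. It allows $\rho$ to lie in $\{F\leq0\}$ only on
average.

\begin{lemma}\label{entropy}
Let $\Gamma$ be as above, and let $\nu=g\Gamma$ with $g$ log-concave. Let
$\rho$ be a centered probability measure with $h=D(\rho\|\Gamma)<\infty$. Let
$F:\R^d\to(-\infty,\infty]$ be convex, lower semicontinuous and bounded below,
with $\int F\,\d\rho\leq0$. Then
\begin{itemize}
\item[\rm(i)] $\int e^{-F}\,\d\nu\geq e^{-h}L(\nu)$;
\item[\rm(ii)] if $\nu$ is a probability measure,
$\nu\{F\leq0\}\geq\frac14e^{-2h}L(\nu)^2$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} We may assume $L(\nu)>0$.

(i) Every open half-space bounded by a hyperplane through $0$ has positive
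$\nu$-measure, as otherwise $L(\nu)=0$. So the infimum defining $L(\nu)$ is
attained at some $b$, and the probability measure $\nu_b=g_b\Gamma$, where
$g_b=ge^{\<b,\cdot\>}/L(\nu)$, is centered. It has finite relative entropy,
since it has a log-concave density. Take $\chi$ from \eqref{court} for $\rho$
and $\nu_b$. Then $\int F\,\d\chi\leq0$ and
$$\int\log g\,\d\chi=\log L(\nu)+\int\log g_b\,\d\chi
\geq\log L(\nu)+D(\nu_b\|\Gamma).$$
The Gibbs variational principle gives
$$\log\int e^{-F}\,\d\nu\geq\int(\log g-F)\,\d\chi-D(\chi\|\Gamma)
\geq\log L(\nu)-h.$$

(ii) Put $q=\nu\{F\leq0\}$ and $a=e^{-h}L(\nu)\leq1$. By (i),
$\int e^{-\delta F}\,\d\nu\geq a$ for all $\delta>0$. If $\nu\{F<0\}=0$,
letting $\delta\to\infty$ gives $q\geq a$. Otherwise the nondecreasing concave
function $t\mapsto\log\nu\{F\leq t\}$ is finite near $0$, so there is
$s\geq0$ with $\nu\{F\leq t\}\leq qe^{st}$ for all $t$. If $s=0$, then
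$\nu\{F<\infty\}=q$, and letting $\delta\to0$ gives $q\geq a$. If $s>0$, the
choice $\delta=s/2$ yields
$$a\leq\int_\R\delta e^{-\delta t}\,\nu\{F\leq t\}\,\d t
\leq\int_\R\delta e^{-\delta t}\min\{1,qe^{2\delta t}\}\,\d t=2\sqrt q.$$
In each case $q\geq a^2/4$. \fin

\medskip

The next lemma supplies the functions $F$. It is the source of the condition
$\gamma_d(H)\geq\gamma_d(A)$.

\begin{lemma}\label{fibre}
Let $A$ be a compact convex set with $\gamma_d(A)=p=\Phi(-R)>0$, and let $X$
have the law $\gamma_d(\cdot\,|A)$. For a unit vector $u$, put
$$z(u)=m_A-(\<m_A,u\>-R)_+\,u.$$
There is a lower semicontinuous convex function $F_u$, bounded below, such
that $\{F_u\leq0\}=A$ and $\E F_u(X-m_A+z(u))\leq0$.
\end{lemma}

\noindent{\bf Proof.} Let $P$ be the orthogonal projection onto $u^\perp$. For
$y\in PA$, let $l(y)$ be the left endpoint of the interval
$\{s:y+su\in A\}$ and $q(y)$ its $\gamma_1$-measure. Put $q=0$ outside $PA$.
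The function $l$ is convex, lower semicontinuous and bounded. Define
$F_u(x)=l(Px)-\<x,u\>$ on the closed convex set $A-\R_+u$, and $F_u=\infty$
elsewhere. Only the assertion about the expectation needs proof.

Since $q\leq\Phi(-l)$, we have $l\leq-\Phi^{-1}(q)$ wherever $q>0$. The
function $v\mapsto v\Phi^{-1}(v)$, extended by $0$ at $0$, is convex on
$[0,1)$, because its derivative at $\Phi(s)$ is the increasing function
$s+\Phi(s)/\varphi(s)$. By Jensen's inequality,
$$p\,\E\,l(PX)=\int_{PA}l\,q\,\d\gamma_{d-1}
\leq-\int_{u^\perp}q\,\Phi^{-1}(q)\,\d\gamma_{d-1}\leq-p\,\Phi^{-1}(p)=pR.$$
Thus $\E F_u(X)\leq R-\<m_A,u\>$. As $F_u(X)\leq0$, we get
$\E F_u(X)\leq-(\<m_A,u\>-R)_+$. Finally, $F_u(X-su)=F_u(X)+s$ for $s\geq0$.
\fin

\medskip

To keep the constant independent of $A$, we apply Lemma \ref{entropy} with a
Gaussian measure that is narrow in one direction. For $|n|=1$ and $\eta>0$,
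let
$$w(x)=e^{-\<x,n\>^2/(2\eta^2)},\qquad
\Gamma_{n,\eta}=\sqrt{1+\eta^{-2}}\;w\,\gamma_d.$$
If a probability measure $\rho$ has barycenter $z$ and $\rho_0$ is its
translate by $-z$, then $D(\rho_0\|\gamma_d)=D(\rho\|\gamma_d)-|z|^2/2$.
Therefore
\begin{equation}\label{narrow}
D(\rho_0\|\Gamma_{n,\eta})\leq D(\rho\|\gamma_d)-\frac{|z|^2}2+\log\eta
+\frac{\Var_\rho\<x,n\>}{2\eta^2}.
\end{equation}
The following lemma selects the direction $n$.

\begin{lemma}\label{select}
Let $\nu=g\gamma_d$ be a probability measure with $g$ log-concave. Let $Z$ be
a nonempty compact convex set and $\ell(b)=\min_{y\in Z}\<b,y\>$. Suppose that
$0<\lambda\leq1$ and
\begin{equation}\label{hyp}
\nu\{\<x,u\>\geq\ell(u)\}\geq\lambda\Phi(-\ell(u))\quad\mbox{whenever }|u|=1.
\end{equation}
Let $\psi(s)$ be either $e^s$ or $(1+e^{-s})^{-1}$. Then there are $z\in Z$, a
unit vector $n$ and $\beta\geq0$ such that, with
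$$t=\<z,n\>,\qquad\nu'=\psi(\beta\<x-z,n\>)\,\nu,\qquad M=\nu'(\R^d),$$
the following hold:
\begin{itemize}
\item[\rm(i)] either $\beta>0$ and $t=\ell(n)$, or $\beta=0$ and $t\leq0$;
\item[\rm(ii)] $M\geq c\lambda\Phi(-t_+)$;
\item[\rm(iii)] for every $\eta>0$, the translate $\nu_\eta$ of
$w(x-z)\,\nu'$ by $-z$ has a log-concave density with respect to
$\Gamma_{n,\eta}$, and
$$L(\nu_\eta)\geq c\min\{M,\lambda\eta\,\varphi(t_+)\},\qquad
L(\nu_\eta)\geq c\,\nu_\eta(\R^d).$$
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} Both choices of $\psi$ are increasing and log-concave,
and satisfy $\psi(0)\geq1/2$.

(i) Put $\Psi(s)=\int_{-\infty}^s\psi$ and
$J(b)=\int\Psi(\<b,x\>-\ell(b))\,\d\nu(x)$. The function $J$ is finite and
convex. By \eqref{hyp} it tends to infinity along every ray from the origin,
so it has a minimizer $b$. Let $z$ be the barycenter of
$\psi(\<b,x\>-\ell(b))\,\nu$, and let $Z_b=\{y\in Z:\<b,y\>=\ell(b)\}$. The
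one-sided derivative of $\ell$ at $b$ in a direction $v$ is
$\min_{Z_b}\<v,\cdot\>$. Minimality therefore gives
$\<v,z\>\geq\min_{Z_b}\<v,\cdot\>$ for all $v$, which means $z\in Z_b$. Write
$b=\beta n$, choosing $n$ with $\<z,n\>\leq0$ if $b=0$. Then (i) holds and
$\nu'$ has barycenter $z$.

(ii) Let $a=\nu\{\<x,n\>\geq t\}$. By \eqref{hyp} if $\beta>0$, and by (F1) if
$\beta=0$, we have $a\geq\lambda\Phi(-t_+)/{\rm e}$. Since $M\geq a/2$, (ii)
follows.

(iii) The log-concavity is clear, as a translation multiplies the density of
$\gamma_d$ by the exponential of an affine function. Since $\psi$ is
increasing, (F1) gives $a\leq\nu'\{\<x,n\>\geq t\}/M\leq1-1/{\rm e}$. By (F3)
and the concavity of $I$,
\begin{equation}\label{density}
f_n(t)\geq\min\big\{I\big(\lambda\Phi(-t_+)/{\rm e}\big),\,I(1-1/{\rm e})\big\}
\geq c\lambda\varphi(t_+).
\end{equation}

Let $Y+z$ have the law $\nu'/M$, and put $s^2=\Var\<Y,n\>$. Fix $v\in\R^d$.
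The projection of $Y$ onto the span of $n$ and $v$ is a linear image of a
log-concave vector $U$ in $\R^k$, $k\leq2$, with mean zero and identity
covariance. Thus $\<Y,n\>=s\<U,n'\>$ and $\<Y,v\>=\<U,v'\>$ for some $n',v'$
with $|n'|=1$. With the radius $c$ from (F2), the set
$Q=\{y:|y|\leq c,\ |\<y,n'\>|\leq\eta/s\}$ is symmetric, so
$\int_Qe^{\<y,v'\>}\,\d y\geq{\rm vol}(Q)$. Hence, by (F2),
$$\E\big[e^{\<Y,v\>}w(Y)\big]\geq c\,{\rm vol}(Q)\geq c\min\{1,\eta/s\}.$$
It follows that $L(\nu_\eta)\geq cM\min\{1,\eta/s\}$. Also by (F2), the
density of $\<Y,n\>$ is at most $C/s$. This gives
$\nu_\eta(\R^d)\leq CM\min\{1,\eta/s\}$, and so the second inequality. At the
point $0$, the same density bound reads $\psi(0)f_n(t)/M\leq C/s$. Together
with \eqref{density}, this gives the first inequality. \fin

\medskip

We come to the functional form of Theorem \ref{thm1}.

\begin{theorem}\label{functional}
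Let $\nu=g\gamma_d$ be a probability measure with $g$ log-concave, and let
$A$ be convex with $0<\gamma_d(A)<1$. Then
$$\nu(A)\geq c\,\gamma_d(A)\inf_{H\in\HH(A)}\frac{\nu(H)}{\gamma_d(H)}.$$
\end{theorem}

\noindent{\bf Proof.} Write $m=m_A$, $p=\gamma_d(A)=\Phi(-R)$ and
$\gamma_A=\gamma_d(\cdot\,|A)$. The infimum in the statement is the largest
number $\lambda$ such that
\begin{equation}\label{lambda}
\nu\{\<x,u\>\geq s\}\geq\lambda\Phi(-s)\quad
\mbox{whenever }|u|=1,\ s\leq\min\{\<m,u\>,R\}.
\end{equation}
The ratio $\nu\{\<x,u\>\geq s\}/\Phi(-s)$ is continuous in $(u,s)$ and tends
to $1$, uniformly in $u$, as $s\to-\infty$. Hence $\lambda\leq1$, and
$\lambda$ depends continuously on $(m,R)$. Intersecting $A$ with large balls,
we may thus assume that $A$ is compact. We may also assume $\lambda>0$.

\medskip

{\it Case 1: $|m|\leq R$.} Now \eqref{lambda} holds for all $s\leq\<m,u\>$.
Let $Z$ be the set of barycenters of the probability measures
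$\rho\leq2\gamma_A$. It is convex and contains $m$, and it is compact by
weak$^*$ compactness of the set of densities. Thus \eqref{hyp} holds. Apply
Lemma \ref{select} with $\psi(s)=e^s$. Let $S=\<X,n\>$ with $X\sim\gamma_A$,
and take $\eta=\sqrt{\Var\,S}$. By (F3), $0<\eta\leq1$. We claim that
\begin{equation}\label{mass}
M\geq c\lambda\eta\,\varphi(t).
\end{equation}

If $\beta=0$, then $M=1$ and this is clear. Let $\beta>0$. Conditioning
$\gamma_A$ on $\{S\leq{\rm med}\,S\}$ produces a point of $Z$, so by (F2),
$$t=\ell(n)\leq\E S-\E|S-{\rm med}\,S|\leq\<m,n\>-c_0\eta$$
with a universal $c_0\in(0,1]$. Let $G$ be a standard normal variable and
$G'=\min\{G,\<m,n\>\}$. By \eqref{lambda},
$\nu\{\<x,n\>\geq s\}\geq\lambda\,\mathbb P(G'\geq s)$ for every real $s$.
Integrating against $\beta e^{\beta(s-t)}\,\d s$ gives
$$M\geq\lambda\,\E e^{\beta(G'-t)}
\geq\lambda\varphi(t)\int_{-c_0\eta}^{c_0\eta}e^{(\beta-t)s-s^2/2}\,\d s
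\geq2c_0e^{-1/2}\lambda\eta\,\varphi(t),$$
which is \eqref{mass}.

Since $\varphi(t_+)\geq\varphi(t)\geq\varphi(|z|)$, Lemma \ref{select}(iii) and
\eqref{mass} yield $L(\nu_\eta)\geq c\lambda\eta\,e^{-|z|^2/2}$. Let
$\tilde\nu$ be the translate of $w(x-z)\,\nu$ by $-z$. Then
$\nu_\eta=e^{\beta\<x,n\>}\tilde\nu$, so $L(\tilde\nu)=L(\nu_\eta)$. Choose a
probability measure $\rho\leq2\gamma_A$ with barycenter $z$. It satisfies
$D(\rho\|\gamma_d)\leq\log(2/p)$ and $\Var_\rho\<x,n\>\leq2\eta^2$. By
\eqref{narrow}, the entropy $h=D(\rho_0\|\Gamma_{n,\eta})$ satisfies
$e^{-h}\geq cp\,e^{|z|^2/2}/\eta$. Apply Lemma \ref{entropy}(i) to $\tilde\nu$
and $\rho_0$, with $F=0$ on $A-z$ and $F=\infty$ elsewhere. As $w\leq1$, we
obtain
$$\nu(A)\geq\tilde\nu(A-z)\geq e^{-h}L(\tilde\nu)\geq c\lambda p.$$

\medskip

{\it Case 2: $|m|>R$.} Put $\varepsilon=1/(1+R_+)$. By (F4) if $R\geq0$, and
trivially if $R<0$,
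\begin{equation}\label{tail}
c\,\varepsilon\varphi(R_+)\leq p\leq C\varepsilon\varphi(R_+).
\end{equation}
Let $Z$ be the convex hull of the points $z(u)$, $|u|=1$, of Lemma
\ref{fibre}. It is compact, and
$$\ell(u)\leq\<z(u),u\>=\min\{\<m,u\>,R\},$$
so \eqref{hyp} follows from \eqref{lambda}. Apply Lemma \ref{select} with
$\psi(s)=(1+e^{-s})^{-1}$, and set
$$\Delta=(R_+-|\<m,n\>|)_+,\qquad\eta=\varepsilon+\Delta.$$
By Lemma \ref{select}(i), $t_+\leq\min\{|\<m,n\>|,R_+\}=R_+-\Delta$. By part
(ii) and (F4), $M\geq c\lambda\varepsilon\varphi(t_+)$. Part (iii),
\eqref{tail} and $\Delta\leq R_+$ now give
\begin{equation}\label{total}
W:=\nu_\eta(\R^d)\geq L(\nu_\eta)\geq c\lambda\varepsilon\,\varphi(R_+-\Delta)
\geq c\lambda p\,e^{R_+\Delta/2}.
\end{equation}
Moreover, the probability measure $\bar\nu=\nu_\eta/W$ satisfies
$L(\bar\nu)\geq c$.

Next we check that $\Var_{\gamma_A}\<x,n\>\leq C\eta^2$. If $R<0$, then
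$\eta=1$ and this is (F3). If $R\geq0$, let $X\sim\gamma_A$ and
$S=\pm\<X,n\>$, with the sign chosen so that $\E S=|\<m,n\>|$. By (F4),
$$\E(S-R)_+\leq\frac1p\int_R^\infty\Phi(-s)\,\d s\leq C\varepsilon.$$
Hence $\E|S-\E S|=2\,\E(S-\E S)_+\leq C\varepsilon+2\Delta$, and (F2) gives
the variance bound.

Let $\rho_0$ be the translate of $\gamma_A$ by $-m$, and put
$h=D(\rho_0\|\Gamma_{n,\eta})$. Since $D(\gamma_A\|\gamma_d)=\log(1/p)$ and
$|m|\geq R_+$, it follows from \eqref{narrow} and \eqref{tail} that
$$e^{-h}\geq cp\,e^{R_+^2/2}/\eta\geq c\,\varepsilon/\eta.$$
For each unit vector $u$, Lemma \ref{fibre} allows us to apply Lemma
\ref{entropy}(ii) to $\bar\nu$, $\rho_0$ and $F_u(\cdot+z(u))$. This gives
$$\bar\nu(A-z(u))\geq c\,(\varepsilon/\eta)^2.$$
The function $y\mapsto\bar\nu(A-y)$ is log-concave, so the same bound holds
on all of $Z$, and in particular at $z$. Since $w\leq1$ and $\psi\leq1$,
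\eqref{total} yields
$$\nu(A)\geq W\,\bar\nu(A-z)\geq c\lambda p\,e^{R_+\Delta/2}(\varepsilon/\eta)^2.$$
Finally, $\Delta\leq R_+$ implies
$$\eta/\varepsilon=1+\Delta+R_+\Delta\leq1+\sqrt{R_+\Delta}+R_+\Delta
\leq Ce^{R_+\Delta/4}.$$
Thus $\nu(A)\geq c\lambda p$ in this case too. \fin

\medskip

\noindent{\bf Proof of Theorem \ref{thm1}.} If $\gamma_d(B)=0$, both sides of
\eqref{main} vanish. Otherwise apply Theorem \ref{functional} with
$g={\bf 1}_B/\gamma_d(B)$. \fin

\section{Proof of Theorem \ref{thm2}}

Let $\sigma$ be the uniform probability measure on $S^{d-1}$, let $B_r$ be
the closed centered ball of radius $r$, and let $\hat\mu$ be the law of $|x|$
under $\mu$. For $t>0$, put
$$A_t=\{\theta\in S^{d-1}:t\theta\in A\},\qquad\alpha_A(t)=\sigma(A_t),$$
so that $\mu(A)=\int\alpha_A\,\d\hat\mu$. We write $A\succ K$ if
$$\alpha_A(t)>\alpha_K(t)\quad\mbox{implies}\quad
\alpha_A(s)\geq\alpha_K(s)\ \mbox{ for all }0<s<t.$$

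We first compute the sections of $K=K(r,\omega)$. Let $\kappa(\xi)$ be the
$\sigma$-measure of a cap of angular radius $\xi$, with $\kappa=0$ on
$(-\infty,0]$ and $\kappa=1$ on $[\pi,\infty)$. If $t>r\geq0$, then
$t\theta\in K$ exactly when
$\frac\pi2+\omega-\angle(\theta,e)\geq\arccos(r/t)$. Therefore
\begin{equation}\label{inside}
\alpha_K(t)=1\quad(t\leq r),\qquad
\alpha_K(t)=\kappa\big(\omega+\arcsin(r/t)\big)\quad(t>r).
\end{equation}

Now let $r=-\delta<0$ and $t>\delta$. For a unit vector $v$ with
$y=\delta\<v,e\>\geq0$, the ray from $\delta e$ in direction $v$ meets
$\partial B_t$ at the single point
$$x_t(v)=\delta e+(q_t-y)v,\qquad q_t=\sqrt{t^2-\delta^2+y^2}.$$
Since $\<x_t(v),v\>=q_t$, the Jacobian of $v\mapsto x_t(v)/t$ is
$J_t=t^{2-d}(q_t-y)^{d-1}/q_t$. Hence
\begin{equation}\label{outside}
\alpha_K(t)=0\quad(t\leq\delta),\qquad
\alpha_K(t)=\int_{\angle(v,e)\leq\omega}J_t\,\d\sigma(v)\quad(t>\delta).
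\end{equation}

\begin{lemma}\label{crossing}
Let $A$ be a nonempty closed convex set.
\begin{itemize}
\item[\rm(i)] If $r\geq0$ and $B_r\subset A$, then $A\succ K(r,\omega)$ for
all $|\omega|\leq\pi/2$.
\item[\rm(ii)] If $\dist(0,A)=\delta>0$, then $A\succ K(-\delta,\omega)$ for
all $0\leq\omega\leq\pi/2$.
\item[\rm(iii)] $A\succ H$ for every closed half-space $H$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} (i) This is the argument of \cite{LS}. If $r=0$, then
$\alpha_A$ is nonincreasing and $\alpha_K$ is constant, so let $r>0$. Suppose
$\alpha_A(t)>\alpha_K(t)$. Since $\alpha_A=1$ on $(0,r]$, it suffices to
consider $r<s<t$. Put $\xi_0=\arccos(r/s)$ and $\eta=\arccos(r/t)-\xi_0$.

We claim that $A_s$ contains the geodesic $\eta$-neighborhood of $A_t$. Let
$\theta\in A_t$ and $\angle(\theta,\theta')\leq\eta$. It is enough to show that
$s\<\theta',n\>\leq\max\{r,t\<\theta,n\>\}$ for every unit vector $n$. If
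$s\<\theta',n\>>r$, then $\xi=\angle(\theta',n)<\xi_0$. The ratio
$\cos(\xi+\eta)/\cos\xi$ decreases in $\xi$ and equals $s/t$ at $\xi_0$. Hence
$t\<\theta,n\>\geq t\cos(\xi+\eta)\geq s\cos\xi$, proving the claim.

The isoperimetric inequality on the sphere \cite{Schmidt} states that if a
nonempty closed set has measure at least $\kappa(\xi)$, $\xi\geq0$, then its
$\eta$-neighborhood has measure at least $\kappa(\xi+\eta)$. We apply it to
$A_t$ with $\xi=(\omega+\arcsin(r/t))_+$. Since
$\eta=\arcsin(r/s)-\arcsin(r/t)$, \eqref{inside} gives
$\alpha_A(s)\geq\alpha_K(s)$.

(ii) After a rotation, $\delta e$ is the point of $A$ closest to $0$, so
$A\subset\{\<x,e\>\geq\delta\}$. It suffices to consider $\delta<s<t$. Let
$V_t=\{v:x_t(v)\in A\}$ and $V=\{v:\angle(v,e)\leq\omega\}$. Then
$\alpha_A(t)=\int_{V_t}J_t\,\d\sigma$, and $V_t\subset V_s$ by convexity. We
have
$$\frac{\partial}{\partial y}\log J_t=-\frac{d-1}{q_t}-\frac y{q_t^2}.$$
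Since $q_s<q_t$, the ratio $J_s/J_t$ decreases in $y$. Let $a>0$ be its value
at $y=\delta\cos\omega$. Then $J_s\leq aJ_t$ on $V$ and $J_s\geq aJ_t$ outside
$V$. By \eqref{outside},
$$\alpha_A(s)-\alpha_K(s)\geq\int({\bf 1}_{V_t}-{\bf 1}_V)J_s\,\d\sigma
\geq a\big(\alpha_A(t)-\alpha_K(t)\big).$$

(iii) We may take $H=\{\<x,e\>\geq b\}$. Suppose $\alpha_A(t)>\alpha_H(t)$ and
$s<t$. Then $A$ lies in no rotated copy of $H$. If $b\leq0$, this forces
$B_{|b|}\subset A$, and (i) applies because $H=K(|b|,\pi/2)$.

Let $b>0$. We may assume $s>b$. If $0\in A$, then
$\alpha_A(s)\geq\alpha_A(t)>\alpha_H(t)\geq\alpha_H(s)$. Otherwise
$0<\delta=\dist(0,A)<b$. Choose $\omega$ so that $K=K(-\delta,\omega)$ and $H$
cut the same cap from $\partial B_t$. Then $K$ contains the convex hull of
this cap, which is $H\cap B_t$. By (ii),
$\alpha_A(s)\geq\alpha_K(s)\geq\alpha_H(s)$. \fin

\medskip

\noindent{\bf Proof of Theorem \ref{thm2}.} Suppose that $A\succ K$ and
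$\mu(A)=\mu(K)$. We claim that, for every interval $T\subset(0,\infty)$ with
left endpoint $0$,
\begin{equation}\label{initial}
\int_T(\alpha_A-\alpha_K)\,\d\hat\mu\geq0.
\end{equation}
This is clear if the integrand is nonnegative on $T$. If it is negative at
some $s\in T$, then it is nonpositive on $(s,\infty)$, hence outside $T$, and
\eqref{initial} follows because its total integral is zero. Together with
Lemma \ref{crossing}(iii), this proves (ii).

For (i), put $r=r(A)$. By \eqref{inside} and \eqref{outside},
$\mu(K(r,\omega))$ is continuous in $\omega$. Its smallest value is
$\mu(B_r)$ if $r\geq0$ and $0$ if $r<0$, and so is at most $\mu(A)$. Its
largest value is at least $\mu(A)$, because $A$ lies in a rotated copy of the
half-space $K(r,\pi/2)$. Thus $A^*$ exists. Lemma \ref{crossing} and
\eqref{initial} give $\mu(A\cap B)\geq\mu(A^*\cap B)$. If $0\in A$, then
$\alpha_{A^*}$ is nonincreasing, and for $B=B_R$ we get
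$$\mu(A^*\cap B)-\mu(A)\mu(B)=\iint_{s\leq R<t}
\big(\alpha_{A^*}(s)-\alpha_{A^*}(t)\big)\,\d\hat\mu(s)\,\d\hat\mu(t)\geq0.$$
This completes the proof. \fin

\begin{remark}
{\rm The same argument gives a sharp bound for any two closed convex sets
$A,B\neq\R^d$ containing the origin:
$$\mu(A\cap B)\geq\mu\big(A^*\cap(-B^*)\big).$$
Indeed, $T=\{\alpha_{A^*}+\alpha_{B^*}>1\}$ is empty or an interval with left
endpoint $0$, so \eqref{initial} gives
$$\mu(A\cap B)\geq\int_T(\alpha_A+\alpha_B-1)\,\d\hat\mu
\geq\int(\alpha_{A^*}+\alpha_{B^*}-1)_+\,\d\hat\mu.$$
The last integral equals $\mu(A^*\cap(-B^*))$, because the spherical sections
of these two sets are caps with opposite centers.}
\end{remark}

\section{Some special cases of \eqref{main}}

The first consequence of Theorem \ref{thm1} determines, up to a universal
factor, how little of a given convex set $B$ can be covered by a convex set
of prescribed Gaussian measure.

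\begin{corollary}\label{same}
There is a universal constant $c>0$ such that, for all convex sets
$A,B\subset\R^d$ with $0<\gamma_d(A)<1$,
$$\gamma_d(A\cap B)\geq c\,\inf\big\{\gamma_d(H\cap B):\ H\mbox{ is a
half-space},\ \gamma_d(H)=\gamma_d(A)\big\}.$$
\end{corollary}

\noindent{\bf Proof.} Let $\tau$ be the infimum and
$p=\gamma_d(A)=\Phi(-R)$. By Theorem \ref{thm1}, it suffices to show that
$\gamma_d(H\cap B)/\gamma_d(H)\geq\tau/(2p)$ for $H=\{\<x,n\>\geq s\}$ with
$|n|=1$ and $s\leq R$. If $p\geq1/2$, this follows from
$\gamma_d(H\cap B)\geq\tau$.

Let $p<1/2$. The image of ${\bf 1}_B\gamma_d$ under $\<\cdot,n\>$ is
$g_n\gamma_1$ with $g_n$ log-concave. The $\gamma_1$-averages of $g_n$ over
$[R,\infty)$ and over $(-\infty,-R]$ are at least $\tau/p$. Hence
$g_n\geq\tau/p$ at some point of each of these half-lines, and so on all of
$[-R,R]$. For $0\leq s\leq R$, we obtain
$$\gamma_d(H\cap B)\geq\tau+\frac\tau p\big(\gamma_d(H)-p\big)
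=\frac\tau p\,\gamma_d(H).$$
For $s<0$, the case $s=0$ gives $\gamma_d(H\cap B)\geq\tau/(2p)$. \fin

\medskip

By Theorem \ref{thm2}(ii), one can take $c=1$ in Corollary \ref{same} when
$d\geq2$ and $B$ is a centered ball. We do not know whether this is so for
every convex $B$.

Next we return to the product form of the correlation inequality.

\begin{corollary}\label{product}
There is a universal constant $c>0$ with the following property. Let
$A,B\subset\R^d$ be convex, with $0<\gamma_d(A)<1$ and $\gamma_d(B)>0$. If
$m_B$ belongs to every $H\in\HH(A)$, then
$$\gamma_d(A\cap B)\geq c\,\gamma_d(A)\gamma_d(B).$$
The hypothesis holds if $m_B=m_A$, and also if
$|m_B|\leq\Phi^{-1}(\gamma_d(A))$.
\end{corollary}

\noindent{\bf Proof.} By (F1), $\gamma_d(H\cap B)\geq\gamma_d(B)/{\rm e}$
whenever $m_B\in H$, so the inequality follows from \eqref{main}. Every
$H\in\HH(A)$ contains $m_A$. Since $\gamma_d(H)\geq\gamma_d(A)$, it also
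contains every point of norm at most $\Phi^{-1}(\gamma_d(A))$. \fin

\medskip

The second sufficient condition places no restriction on $m_A$. It covers,
for example, every convex $A$ of measure at least $1/2$ together with every
convex $B$ whose barycenter is the origin. The threshold
$\Phi^{-1}(\gamma_d(A))$ cannot be raised, as a half-space $A$ and a small
ball $B$ just outside it show.

If $m_A=m_B$, we may apply Corollary \ref{product} to
$A^N,B^N\subset\R^{dN}$, take $N$-th roots and let $N\to\infty$. The constant
disappears and \eqref{gci} results. Theorem \ref{thm1} therefore contains the
inequality of Royen and its extension to sets with a common barycenter by
Nakamura and Tsuji. This is not an independent proof of their results, since
we have used \eqref{court}.

\end{document}
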